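# Recovering or Erasing Shared Responses: A Sharp Threshold for MultiView ICA with Gaussian Scale Mixture Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

MultiView Independent Component Analysis (ICA) extracts the responses shared by $m$ subjects by minimizing a cost that depends on a noise parameter $\sigma$ and a nonlinearity $f$. Neither is fitted to the data, and the known guarantees under misspecification are local. We determine how far they can be made global.

Consider $m\ge3$ subjects with a common noise level, identifiable Gaussian scale mixture sources, and the usual choice $f=\log\cosh$. The global minimizers of the expected cost recover all such sources, at every true noise level, if and only if $\sigma^2\le v_f\,m$, where $v_f\approx2.13$. Above this threshold, subjects can be unmixed so that their responses cancel. For even $m$, each source has a critical value of $\sigma$: below it the source is exactly unmixed, and above it the source is exactly erased from the group estimate.

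A small $\sigma$ also has a price. For Laplace sources in low noise, every $\sigma$ below the threshold forces the alternate quasi-Newton algorithm to spend $\Omega(m^2/\sigma^2)$ passes to halve a small rotation error. Finally, if noise levels may depend on both subject and source, and $m\ge4$, no value of $\sigma$ guarantees recovery.

## 1 Introduction

Neuroimaging studies increasingly record many subjects exposed to the same stimulus. When the stimulus is a movie or a story, there is no design matrix, and the shared response has to be learned from the recordings.

MultiView ICA, introduced by Richard et al. [1], addresses this problem by placing Gaussian noise on the sources. The resulting likelihood has a closed form, which involves the noise level $\sigma$ and a smoothed negative log-density $f$. In practice one sets $\sigma=1$ and $f=\log\cosh$, whatever the data.

This practice rests on a robustness result. For any $\sigma$, the true unmixing matrices are a stationary point of the cost, up to scale [1, Prop. 2]. Later work relies on this robustness [4], or states a local-minimum version for learned noise levels [2]. However, a stationary point need not be the minimizer. Moreover, the fMRI experiment of [1] shows a loss of accuracy at very large $\sigma$, which stationarity does not explain.

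We describe the global minimizers for a broad class of super-Gaussian sources, and obtain the exact range of $\sigma$ in which robustness holds. The failure outside this range is specific to group analysis. The cost rewards a small group average, and subjects can achieve one by cancelling each other. Only a term of weight $1/\sigma^2$ prevents this.

**Contribution** In section 2, we reduce the global minimization, for Gaussian scale mixture sources, to two scalar problems per source. We deduce the sharp threshold $\sigma^2\le v_fm$ for $m\ge3$ and a class of nonlinearities containing $\log\cosh$. We then prove a local lower bound on the number of passes of the algorithm of [1]. For $m\ge 4$, we also construct an example with unequal noise levels that defeats any given $\sigma$. Section 3 discusses earlier work. In section 4, we evaluate the bounds in settings taken from [1]. In one of them, setting $\sigma$ to the *true* noise level erases every source.

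## 2 Robustness of MultiView ICA and its limits

**Notation** We write $|W|$ for $|\det W|$ and $f(\mathbf s)=\sum_jf(s_j)$. The variable $g$ is standard Gaussian, and $\theta=\sigma^2/m$. *The proofs are in appendices A and B.*

### 2.1 Model, cost function and assumptions

The data of $m\ge2$ subjects follow

$$\boxed{\ \mathbf x^i=A^i(\mathbf s+\mathbf n^i),\qquad \mathbf n^i\sim\mathcal N(0,\tau^2I_k),\qquad i=1,\dots,m\ }\tag{1}$$

The matrices $A^i$ are invertible, and $\mathbf s,\mathbf n^1,\dots,\mathbf n^m$ are independent. The true noise level $\tau>0$ is unrelated to $\sigma$. With $\mathbf y^i=W^i\mathbf x^i$ and $\tilde{\mathbf s}=\frac1m\sum_i\mathbf y^i$, the expected cost of [1] is

$$\mathcal L(W^1,\dots,W^m)=-\sum_i\log|W^i|+\frac1{2\sigma^2}\sum_i\mathbb E\|\mathbf y^i-\tilde{\mathbf s}\|^2+\mathbb Ef(\tilde{\mathbf s}).\tag{2}$$

Minimizers of the empirical cost approach the set of minimizers of $\mathcal L$ as the number of samples grows (appendix A.2).

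We call $\mathbf s$ a vector of *scale mixture sources* if

$$s_j=\tau\sqrt{V_j}\,\xi_j,\qquad 0<\mu_j:=\mathbb EV_j<\infty,\qquad \mathbb P(V_j\ne V_l)>0\ \text{ for } j\neq l,$$

where $\boldsymbol\xi\sim\mathcal N(0,I_k)$ is independent of the nonnegative vector $(V_j)$. Thus $\mu_j$ is the signal-to-noise ratio of source $j$.

The class contains Laplace, logistic, Bernoulli–Gaussian and finite-variance Student sources, and Gaussian sources with distinct variances. The $V_j$ may be dependent and have different laws. The last condition is needed for identifiability: if $V_j=V_l$ almost surely, rotating these two coordinates preserves the law of the data.

We call $f$ *admissible* if it is even and $C^2$, $f(0)=0$, and $f'(x)/x$ is positive, non-increasing and non-constant on $(0,\infty)$. We call it *regular* if, in addition, $xf''(x)/f'(x)$ is nonnegative and non-increasing there. The function $\log\cosh$ is regular, since this ratio is $2x/\sinh 2x$. We set

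$$\psi(v)=\mathbb Ef(\sqrt v\,g),\qquad h(v)=2v\psi'(v)=\mathbb E\big[\sqrt v\,g\,f'(\sqrt v\,g)\big].$$

### 2.2 Global minimizers

Source $j$ is *recovered* if, for some index $a$ and some $\lambda\ne0$, we have $y^i_a=\lambda(s_j+n^i_j)$ for all $i$. It is *erased* if column $j$ of $\sum_iW^iA^i$ is zero, so that $s_j$ does not enter $\tilde{\mathbf s}$. Recovering every source means that $W^i=P(A^i)^{-1}$ for a single scale and permutation matrix $P$.

We associate a scalar problem with each outcome:

$$\begin{aligned}c_j^+&=\min_{u>0}\ \big\{(m-1)u+2\,\mathbb E\psi\big(\theta u(1+mV_j)\big)-m\log u\big\},\\ c_j^-&=\min_{u>0}\ \big\{(m-1+m\mu_j)u+2\psi(\theta u)-m\log u\big\}.\end{aligned}\tag{3}$$

**Proposition 1 (Recovery or erasure).** *Let $f$ be admissible, and let the data follow (1) with scale mixture sources.*

1. *If $c_j^+<c_j^-$ for all $j$, every global minimizer of $\mathcal L$ recovers every source.*
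2. *If $m$ is even, every global minimizer recovers each source with $c_j^+<c_j^-$ and erases each source with $c_j^+>c_j^-$.*
3. *If $\sigma^2f''(0)\le m$, then $c_j^+<c_j^-$ for all $j$.*

Part 3 covers the default choice $\sigma=1$, $f=\log\cosh$. It also covers *every* $\sigma$ when $f$ is the exact smoothed function $-\log\big(d*\mathcal N(0,\sigma^2/m)\big)$, up to a constant, for any non-Gaussian scale mixture density $d$ (appendix A.1). The failures in the next subsection therefore come from keeping $f$ fixed while $\sigma$ varies.

### 2.3 A sharp threshold on the noise parameter

For regular $f$, let $v_f$ be the unique solution of $h(v_f)=1$. It is the variance to which single-subject Infomax scales a Gaussian input. For $\log\cosh$ we prove $\pi/2<v_f<2.3$, and quadrature gives $v_f\approx2.13$.

**Proposition 2 (Sharp threshold).** *Let $f$ be regular and $m\ge3$. The following are equivalent:*

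- *For every $k$, every $\tau>0$ and all scale mixture sources, every global minimizer of $\mathcal L$ recovers every source.*
- $\sigma^2\le v_f\,m$.

*More precisely, each source has a finite critical value $\sigma_j$, depending only on $f$, $m$ and the law of $V_j$, such that $c_j^+-c_j^-$ has the sign of $\sigma-\sigma_j$. It satisfies*

$$v_f\,m\ <\ \sigma_j^2\ \le\ v_f\,m\Big(1+m\,\frac{\mathbb EV_j^2}{\mathbb EV_j}\Big).\tag{4}$$

For even $m\ge4$, increasing $\sigma$ thus deletes the sources in the order of their critical values. Those that remain stay exactly unmixed.

The delicate inequality in (4) is the first one. It says that weak sources are the worst case, so that no strong source is erased before the weak ones become unstable. Its proof ends with the inequality $\log m>1$, which requires three subjects.

The failure above the threshold is not specific to scale mixtures.

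**Proposition 3 (Erasure of arbitrary sources).** *Let $f$ be regular, $mk$ even and $\sigma^2>v_fm$. Let $\mathbf s$ be any centered vector whose covariance is a positive multiple of $I_k$. For all sufficiently large $\tau$, every global minimizer satisfies $\sum_iW^iA^i=0$, so that $\tilde{\mathbf s}$ is independent of $\mathbf s$. If moreover the sources are i.i.d. and $k\ge2$, then for large $\tau$ no point $W^i=\lambda(A^i)^{-1}$ is even a local minimum.*

### 2.4 A lower bound for the alternate quasi-Newton method

These results might suggest taking $\sigma$ very small. We now show that this slows down the algorithm of [1].

That algorithm updates one subject at a time by $W^i\leftarrow(I_k-\rho(H^i)^{-1}G^i)W^i$, where

$$G^i=\mathbb E\Big[\Big(\frac{f'(\tilde{\mathbf s})}m+\frac{\mathbf y^i-\tilde{\mathbf s}}{\sigma^2}\Big)(\mathbf y^i)^\top\Big]-I_k,\qquad (H^iM)_{ab}=\Gamma^i_{ab}M_{ab}+M_{ba},$$

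$$\Gamma^i_{ab}=\mathbb E\Big[\Big(\frac{f''(\tilde s_a)}{m^2}+\frac{1-1/m}{\sigma^2}\Big)(y^i_b)^2\Big].$$

We allow any order of the subjects and any step sizes $\rho\in[0,1]$. A *pass* consists of $m$ updates.

Assume that $f$ is regular, $m\ge3$, $k\ge2$, the sources are i.i.d. non-Gaussian scale mixtures, and $\sigma<\sigma_1$. Then $W^i=\lambda(A^i)^{-1}$ is a global minimizer for some $\lambda>0$. At this point, set

$$\Gamma=\Gamma^i_{12},\qquad \Delta=\mathbb Ef''(\tilde s_1)\,\mathbb E\tilde s_1^2-\mathbb E[\tilde s_1f'(\tilde s_1)],\qquad N_0=\frac{m(\Gamma-1)}\Delta.$$

We measure the remaining rotation by $\bar\alpha=\frac1{2\lambda m}\sum_i\big((W^iA^i)_{12}-(W^iA^i)_{21}\big)$.

**Proposition 4 (Number of passes).** *Under these assumptions, start from the minimizer with the first two outputs of all subjects rotated by the same angle, so that $\bar\alpha=\sin\varepsilon$. After $N$ passes,*

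$$\liminf_{\varepsilon\downarrow0}\ \bar\alpha/\varepsilon\ \ge\ 1-\sqrt{N/N_0}.$$

*Moreover,*

$$N_0\ \ge\ \frac{m-1}{\sigma^2f''(0)}\cdot\frac{m\mu_1}{1+m\mu_1}-1.\tag{5}$$

*For $f=\log\cosh$, Laplace sources and $\sigma^2\le v_fm$,*

$$\liminf_{\tau\to0}N_0\ \ge\ \frac m{m+1}\Big(\frac{2m(m-1)}{\sigma^2}-1\Big).\tag{6}$$

Halving a small error therefore takes at least $N_0/4$ passes. With $\log\cosh$, every $\sigma$ either erases the sources on some instance or requires $\Omega(m)$ passes on another. The default value requires $\Omega(m^2)$.

The slow direction is a rotation common to all subjects. It leaves the quadratic term of (2) unchanged, but a subject that moves alone is held back by the others.

### 2.5 Unequal noise levels

Later models let the noise variance depend on the subject and on the source [2, 3]. These models remain identifiable, but Proposition 1 does not extend to them.

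**Proposition 5 (No safe parameter under unequal noise).** *Let $m\ge4$, $\sigma>0$ and $f$ admissible. There exist two i.i.d. non-Gaussian scale mixture sources and independent noises $n^i_j\sim\mathcal N(0,\tau_{ij}^2)$, with $\tau_{ij}>0$, such that no global minimizer of $\mathcal L$ has the form $W^i=P\Lambda^i(A^i)^{-1}$ with $P$ a permutation and the $\Lambda^i$ diagonal.*

In the example, each source is clear in one pair of subjects and very noisy in all the others. The cost is lowered by merging the two sources into one component.

## 3 Related Work

**Robustness of multi-view ICA** The closest results are the stationarity result and stability analysis of [1], and the local-minimum statement of [2] for Adaptive MultiView ICA. Neither describes global minimizers under misspecification. Shared ICA [3] identifies Gaussian sources through noise diversity, and reports numerically that MultiView ICA can separate them. Proposition 1 proves such a separation when the noise is the same for all subjects. To our knowledge, the erasure phenomenon and its threshold are new.

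**Single-subject ICA** Local stability under a wrong density is classical [5]; see [6, 7] for later treatments. Global results for strongly super-Gaussian sources go back to [8] and were extended in [9]. Sources with dependent variances are studied in [10]. With one subject there is no parameter $\sigma$ and no cancellation.

**Proof techniques** Combining a row-wise inequality with Hadamard's inequality is a known way of validating ICA contrasts [11]. Conditioning on the variances and applying Jensen's inequality is standard for Gaussian mixtures [12]. We use both ideas. The additional steps are a splitting of each coefficient into its mean and its dispersion across subjects, and a comparison with power laws that yields the exact constant.

**Slow convergence** The EM algorithm for noisy ICA is known to freeze in low noise [13, 14], which is one motivation for the algorithm of [1]. Proposition 4 shows that alternating over subjects has a similar weakness.

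## 4 Examples

We evaluate our bounds for $f=\log\cosh$. No simulation is involved.

**Synthetic benchmark** The benchmark of [1] has $m=10$ subjects and $k=15$ sources of density $\frac12e^{-|x|}$. Here $V_j$ is exponential with mean $2/\tau^2$, so $\mathbb EV_j^2/\mathbb EV_j=4/\tau^2$. For $\tau=10$, (4) gives $15<\sigma_j^2<33$. The misspecified value $\sigma=1$ recovers all fifteen sources. The correct value $\sigma=10$ erases all of them.

**Large cohorts** Take $m=200$, as in the Cam-CAN experiment of [1]. The safe range ends at $\sigma\approx20.7$. For Laplace sources in the low-noise limit and $\sigma=1$, (6) shows that halving a small common rotation takes more than $19{,}000$ passes.

## 5 Conclusion

For scale mixture sources with a common noise level, the robustness of MultiView ICA holds globally. With a regular nonlinearity and at least three subjects, it holds uniformly over sources and noise levels exactly when $\sigma^2\le v_fm$.

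Some questions remain. We have not determined the threshold for $m=2$, nor all the minimizers above the threshold for odd $m$. Our recovery results concern minimizers, and do not say that a local method finds them. Proposition 4 does not apply to algorithms that move all subjects jointly, and Proposition 5 does not apply to methods that learn the noise levels.

## Broader Impact

A response that is absent from a group estimate may be read as absent from the subjects. Our examples show that a hyperparameter alone can produce such an absence, even with unlimited data.

# APPENDIX

## A The cost function

### A.1 Gaussian averages of $f$

**Admissible functions** Let $Z=\sqrt v\,g$. Then $2\psi'(v)=\mathbb E[g^2f'(Z)/Z]$, so $0<2\psi'<f''(0)$. The continuous, monotone, non-constant function $f'(x)/x$ is not invariant under any dilation $x\mapsto rx$ with $r>1$. Hence $\psi'$ is strictly decreasing, and $\psi$ is strictly concave.

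**Regular functions** If $f$ is regular, then $0\le f''(x)\le f'(x)/x\le f''(0)$, and integration by parts gives $2\psi'(v)=\mathbb Ef''(Z)$. The ratio $h(v)/\sqrt v=\mathbb E[|g|f'(\sqrt v|g|)]$ is non-decreasing. Thus $h$ increases strictly from $0$ to $\infty$, the number $v_f$ is well defined, and

$$h(v_fu)\ge\sqrt u\qquad(u\ge1).\tag{7}$$

The function $\omega(y)=e^yf'(e^y)$ is log-concave by regularity. So is the density $p(y)\propto\exp(y-e^{2y}/2)$ of $\log|g|$. Marginals of log-concave functions are log-concave [15], so $h(e^t)=\int\omega(t/2+y)p(y)\,dy$ is log-concave in $t$. A supporting line at $t=\log v_f$ gives an $\eta$ such that

$$h(v_fu)\le u^\eta\quad(u>0),\qquad \tfrac12\le\eta<1.\tag{8}$$

Here $\eta\ge\frac12$ follows from (7). To see that $\eta<1$, note that $h(v)/v$ is strictly decreasing, so $h(v_fu)>u$ for $u<1$.

**The case of $\log\cosh$** Here $h(v)=\sqrt{2v/\pi}\;\mathbb Ee^{-X^2/(2v)}$, where $X$ has density $\frac12\operatorname{sech}^2$ and variance $\pi^2/12$. Hence $h(\pi/2)<1$. Jensen's inequality gives $h(v)\ge\sqrt{2v/\pi}\,e^{-\pi^2/(24v)}$, which exceeds $1$ at $v=2.3$.

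**Smoothed densities** Suppose that $e^{-f}$ is proportional to the density of $\sqrt{U+\theta}\,g$, with $U\ge0$ non-constant and independent of $g$. Then $f'(x)/x$ is the posterior mean of $1/(U+\theta)$ given $x$. Its derivative with respect to $x^2$ is minus half the posterior variance. So $f-f(0)$ is admissible and $f''(0)\le1/\theta=m/\sigma^2$.

### A.2 Reduced form

Set $\mathbf z^i=(\mathbf s+\mathbf n^i)/\tau$ and $B^i=\tau W^iA^i/\sigma$, with rows $\mathbf b^i_a$. Up to a constant, $2\mathcal L$ equals

$$J=-\sum_i\log|B^i|^2+\sum_a\Phi_a,\qquad \Phi_a=\sum_i\mathbb E(\mathbf b^i_a\cdot\mathbf z^i-t_a)^2+2\,\mathbb Ef(\sigma t_a),\tag{9}$$

where $t_a=\frac1m\sum_i\mathbf b_a^i\cdot\mathbf z^i$.

The noise alone contributes $(1-\frac1m)\sum_i\|\mathbf b^i_a\|^2$ to the quadratic term, and $f\ge0$. So $J$ has compact sublevel sets and attains its minimum.

For i.i.d. samples, the empirical quadratic term converges to this positive definite form, so the empirical minimizers eventually lie in a fixed compact set. Since $f(x)\le f''(0)x^2/2$, the law of large numbers holds uniformly on that set. The empirical minimizers therefore approach the set of minimizers of $J$ almost surely.

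We will use the following consequence of Hadamard's inequality and the arithmetic–geometric mean inequality. For any $\gamma_1,\dots,\gamma_k>0$,

$$\sum_i\log|B^i|^2+m\sum_j\log\gamma_j\ \le\ \sum_{i,a}\log\sum_j\gamma_j(B^i_{aj})^2\ \le\ m\sum_a\log\Big(\frac1m\sum_{i,j}\gamma_j(B^i_{aj})^2\Big).\tag{10}$$

## B Proofs of Section 2

### B.1 Proof of Prop. 1

**Splitting the coefficients** We introduce $2k$ labels $\nu=(j,\pm)$ and the nonnegative weights

$$w_{a,j+}=\Big(\frac1m\sum_iB^i_{aj}\Big)^2,\qquad w_{a,j-}=\frac1m\sum_i(B^i_{aj})^2-w_{a,j+}.$$

We also set

$$(\kappa_{j+},T_{j+})=(m-1,\ 1+mV_j),\qquad(\kappa_{j-},T_{j-})=(m-1+m\mu_j,\ 1).$$

In the quadratic term of $\Phi_a$, the sources are uncorrelated and contribute $m\sum_j\mu_jw_{a,j-}$. The noise contributes $(m-1)\sum_\nu w_{a\nu}$. Given $(V_j)$, the variable $\sigma t_a$ is centered Gaussian with variance $\theta\sum_\nu w_{a\nu}T_\nu$. Therefore

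$$\Phi_a=\sum_\nu\kappa_\nu w_{a\nu}+2\,\mathbb E\psi\Big(\theta\sum_\nu w_{a\nu}T_\nu\Big).$$

**Lower bound** Let $\phi_\nu(u)=\kappa_\nu u+2\,\mathbb E\psi(\theta uT_\nu)$ and $\gamma_{j\pm}=\exp(c_j^\pm/m)$. By (3), $\phi_\nu(u)\ge m\log(\gamma_\nu u)$. At a point of equality, the first-order condition is

$$\kappa_\nu u+\mathbb Eh(\theta uT_\nu)=m.\tag{11}$$

Fix a row $a$. Put $\Omega_a=\sum_\nu\gamma_\nu w_{a\nu}$, $p_\nu=\gamma_\nu w_{a\nu}/\Omega_a$ and $u_\nu=\Omega_a/\gamma_\nu$. Then $\sum_\nu p_\nu=1$ and $w_{a\nu}=p_\nu u_\nu$. With $\gamma_j=\min(\gamma_{j+},\gamma_{j-})$, the concavity of $\psi$ gives

$$\Phi_a\ \ge\ \sum_\nu p_\nu\phi_\nu(u_\nu)\ \ge\ m\log\Omega_a\ \ge\ m\log\Big(\frac1m\sum_{i,j}\gamma_j(B^i_{aj})^2\Big).\tag{12}$$

Summing over $a$ and using (10), we obtain $J\ge\sum_j\min(c_j^+,c_j^-)$.

**Attainment** Take diagonal matrices with $B^i_{jj}=\pm\sqrt{u_j}$, where $u_j$ solves the problem in (3) with the smaller value. If $c^+_j\le c^-_j$, take all signs positive. Otherwise take half of them negative, which is possible for even $m$. These matrices attain the bound. Hence, in parts 1 and 2, every global minimizer gives equality throughout (12).

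**Equality** Call $\nu$ active in row $a$ if $w_{a\nu}>0$. Suppose that $\nu$ and $\nu'$ are both active in one row. By strict concavity, $u_\nu T_\nu=u_{\nu'}T_{\nu'}$ almost surely. Both labels satisfy (11), so $\kappa_\nu u_\nu=\kappa_{\nu'}u_{\nu'}$. Thus

$$T_\nu/\kappa_\nu=T_{\nu'}/\kappa_{\nu'}\quad\text{almost surely.}$$

This is impossible for $(j,+)$ and $(l,+)$ with $j\ne l$, because $\mathbb P(V_j\ne V_l)>0$. It is impossible for $(j,+)$ and any $(l,-)$, because the first ratio is at least $1/(m-1)$ and the second is smaller. So an active label $(j,+)$ is the only active label of its row. That row is then the same nonzero multiple of the $j$-th basis vector for all subjects, and source $j$ is recovered.

Equality in the last step of (12) allows $(j,\pm)$ to be active only if $\gamma_{j\pm}=\gamma_j$.

- If $c_j^+<c_j^-$, then $(j,-)$ is never active. Column $j$ of $B^1$ is nonzero, so $(j,+)$ is active in some row, and source $j$ is recovered.
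- If $c_j^+>c_j^-$, then $(j,+)$ is never active, which means that source $j$ is erased.

This proves parts 1 and 2.

For part 3, $2\psi'<f''(0)\le1/\theta$ gives $2\,\mathbb E\psi(\theta u(1+mV_j))-2\psi(\theta u)<m\mu_ju$ for all $u>0$. Evaluating at a minimizer for $c_j^-$ yields $c_j^+<c_j^-$. ∎

### B.2 Proof of Prop. 2

We drop the index $j$ and write $T=1+mV$. Since $h$ is increasing, (11) shows that the problems in (3) have unique minimizers $u_+$ and $u_-$.

**Monotonicity** By the envelope theorem, $\theta\,\partial_\theta c^\pm=h_\pm$, where $h_+=\mathbb Eh(\theta u_+T)$ and $h_-=h(\theta u_-)$. Suppose that $h_+\le h_-$. Then (11) gives $(m-1)u_+\ge(m-1+m\mu)u_-$. So $u_+>u_-$, and hence $h_+>h_-$, a contradiction. Thus $c^+-c^-$ is continuous and strictly increasing in $\theta$.

**Upper bound** Let $\theta>v_f$. Then (11) forces $u_+<1$. By concavity of $\psi$ and (7),

$$2\psi(\theta u_+T)-2\psi(\theta u_+)\ \ge\ \theta u_+mV\cdot2\psi'(\theta T)\ =\ u_+mV\,\frac{h(\theta T)}T\ \ge\ u_+mV\sqrt{\frac\theta{v_fT}}.$$

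Using $u_+$ as a candidate for $c^-$, we get

$$c^+-c^-\ \ge\ mu_+\Big(\sqrt{\theta/v_f}\;\mathbb E[VT^{-1/2}]-\mu\Big).$$

This is positive for large $\theta$. If $\mathbb EV^2<\infty$, Jensen's inequality under the law weighted by $V/\mu$ gives $\mathbb E[VT^{-1/2}]\ge\mu(1+m\mathbb EV^2/\mu)^{-1/2}$. Hence $c^+>c^-$ as soon as $\theta>v_f(1+m\mathbb EV^2/\mu)$.

**Lower bound: reduction to a power law** We now show that $c^+<c^-$ at $\theta=v_f$. Let $x=m\mu$ and

$$M(a)=\min_{u>0}\{au+2\psi(v_fu)-m\log u\}.$$

Jensen's inequality gives $\mathbb E\psi(v_fuT)\le\psi(v_fu(1+x))$. Therefore

$$c^--c^+\ \ge\ D(x):=M(m-1+x)-M\Big(\frac{m-1}{1+x}\Big)-m\log(1+x).$$

With $\eta$ from (8), define $M_*(a)=\min_{u>0}\{au+u^\eta/\eta-m\log u\}$, and define $D_*$ from $M_*$ in the same way.

The derivatives $M'(a)$ and $M_*'(a)$ are the roots $u$ of $au+h(v_fu)=m$ and of $au+u^\eta=m$, respectively. So (8) gives $M'\ge M_*'$. In $D'$, both values of $M'$ appear with positive coefficients, so $D'\ge D_*'$. As $D(0)=D_*(0)=0$, it suffices to prove that $D_*(x)>0$ for all $x>0$.

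**Lower bound: shape of $D_*$** Let $u_0=M_*'(m-1+x)$ and $u_1=M_*'\big(\frac{m-1}{1+x}\big)$. Their defining equations give

$$(1+x)D_*'(x)=y-u_1^\eta,\qquad y:=(1+x)u_0=m-(m-2)u_0-u_0^\eta>0.$$

The number $u_1^\eta$ is the root of the increasing function $w\mapsto\frac{m-1}{1+x}w^{1/\eta}+w-m$. So $D_*'(x)$ has the sign of this function at $w=y$. That value equals $u_0R$, where

$$R=(m-1)y^{1/\eta-1}-(m-2)-z,\qquad z=u_0^{\eta-1}.$$

As $x$ goes from $0$ to $\infty$, $z$ increases from $1$ to $\infty$. In terms of $z$,

$$y=m-(m-2)z^{-1/(1-\eta)}-z^{-\eta/(1-\eta)},$$

which is concave. Since $0<1/\eta-1\le1$, the function $R$ is also concave in $z$. Moreover,

$$R(1)=0,\qquad R'(1)=\frac{(m-1)(m-2+\eta)}\eta-1>0.$$

Hence $D_*$ is strictly increasing at first, and $D_*'$ changes sign at most once. It remains to check that $D_*$ has a positive limit at infinity.

Substituting $u=t/a$ shows that $M_*(a)-m\log a\to m(1-\log m)$ as $a\to\infty$. Also, $M_*(a)\to\frac m\eta(1-\log m)$ as $a\to0$. Therefore

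$$\lim_{x\to\infty}D_*(x)=m(\log m-1)\Big(\frac1\eta-1\Big)>0\qquad\text{for }m\ge3.$$

This proves the existence of $\sigma_j$ and the bounds (4).

**Equivalence** If $\sigma^2\le v_fm$, then (4) and Prop. 1 give recovery. If $\sigma^2>v_fm$, then Prop. 3, applied to two i.i.d. Laplace sources, gives a counterexample. Its proof below does not use Prop. 2. ∎

### B.3 Proof of Prop. 3

Write $\mathbf s/\tau=\epsilon\boldsymbol\zeta$, where $\boldsymbol\zeta$ has identity covariance, and let $\epsilon\to0$. For a row $a$, set

$$q_a=\frac1m\sum_i\|\mathbf b_a^i\|^2,\qquad\bar{\mathbf b}_a=\frac1m\sum_i\mathbf b^i_a,\qquad r_a=\|\bar{\mathbf b}_a\|^2\le q_a.$$

With $X_a=\sigma\epsilon\,\bar{\mathbf b}_a\cdot\boldsymbol\zeta$ and $Z_a=\sqrt{\theta q_a}\,g$, where $g$ is independent of $\boldsymbol\zeta$, we have

$$\Phi_a=(m-1)q_a+m\epsilon^2(q_a-r_a)+2\,\mathbb Ef(X_a+Z_a).\tag{13}$$

Let $\ell_\epsilon(q)=(m-1+m\epsilon^2)q+2\psi(\theta q)-m\log q$. Since $mk$ is even, there are $m$ orthogonal matrices with sum zero. For even $m$, take $\pm I_k$. For even $k$, take block-diagonal plane rotations by the angles $2\pi i/m$, $i=1,\dots,m$. Scaling these matrices, and using (10) with $\gamma_j=1$, we find that every global minimizer satisfies

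$$\sum_a(\Phi_a-m\log q_a)\ \le\ J\ \le\ k\min\ell_\epsilon.\tag{14}$$

Since $f$ is convex and $X_a$ is centered, $\Phi_a-m\log q_a\ge\ell_0(q_a)$. Also $\min\ell_\epsilon\to\min\ell_0$. Hence, uniformly over global minimizers, each $q_a$ tends to the unique minimizer $q_0$ of $\ell_0$.

This minimizer satisfies $(m-1)q_0+h(\theta q_0)=m$. As $h(\theta)>1$, we get $q_0<1$, and then $h(\theta q_0)>1$. With $Z_0=\sqrt{\theta q_0}\,g$, it follows that

$$\delta:=\theta\,\mathbb Ef''(Z_0)-1=\frac{h(\theta q_0)}{q_0}-1>0.$$

Taylor's formula gives

$$\big|2\,\mathbb Ef(X_a+Z_a)-2\psi(\theta q_a)-\sigma^2\epsilon^2r_a\mathbb Ef''(Z_0)\big|\le\sigma^2\epsilon^2r_a\,\mathbb E\Big[\|\boldsymbol\zeta\|^2\sup_{0\le t\le1}|f''(Z_a+tX_a)-f''(Z_0)|\Big].$$

The function $f''$ is bounded and continuous, so the last expectation tends to $0$ by dominated convergence, uniformly over minimizers. Therefore

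$$\Phi_a-m\log q_a=\ell_\epsilon(q_a)+m\epsilon^2r_a(\delta+o(1)).$$

For small $\epsilon$, (14) forces $r_a=0$ for every $a$, which is the first claim.

For the second claim, suppose that $B^i=\pm\sqrt q\,I_k$, with a common sign, is a local minimum. Stationarity in $q$ reads $(m-1)q+\mathbb E[\tilde s_1f'(\tilde s_1)]=m$. Hence $q\le2$, and $q\to q_0$ as $\epsilon\to0$.

Rotate the first two outputs of subjects $1$ and $2$ by the opposite angles $\pm\varphi$. The determinants and the $q_a$ are unchanged, while $\bar{\mathbf b}_1$ and $\bar{\mathbf b}_2$ are multiplied by $c=1-\frac2m(1-\cos\varphi)$. By (13), for $a=1,2$,

$$\partial_c\Phi_a\big|_{c=1}=-2m\epsilon^2q+2\,\mathbb E[X_af'(X_a+Z_a)]=2m\epsilon^2q\,(\delta+o(1))>0.$$

So a small $\varphi\ne0$ lowers the cost, a contradiction. ∎

### B.4 Proof of Prop. 4

**Linearization** Write $W^i=(I_k+E^i)\lambda(A^i)^{-1}$. Since $f''$ is bounded and continuous, $G^i$ is $C^1$ and $H^i$ is continuous in $E$. At $E=0$, the gradients vanish, and the vectors $(y_a^1,\dots,y_a^m)$ are centered and i.i.d. over $a$. Differentiating, we obtain

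$$G^i_{12}=E^i_{21}+\sum_lC_{il}E^l_{12}+o(\|E\|),\qquad C_{il}=\Big(\frac{\mathbb Ef''(\tilde s_1)}{m^2}+\frac{\delta_{il}-1/m}{\sigma^2}\Big)\mathbb E[y_1^iy_1^l],$$

and the same formula with the indices $1,2$ of $G$ and $E$ exchanged. Let $\alpha_i=(E^i_{12}-E^i_{21})/2$ and $K=C-I_m$. Then

$$(G^i_{12}-G^i_{21})/2=(K\boldsymbol\alpha)_i+o(\|E\|).$$

The matrix $K$ is positive semidefinite, because $2K$ is the restriction of the Hessian, at a minimizer, to the antisymmetric perturbations of these two coordinates. Its diagonal entries equal $\Gamma-1$.

The identity $\sum_iG^i_{11}=0$ reads

$$\mathbb E[\tilde s_1f'(\tilde s_1)]+\sigma^{-2}\sum_i\mathbb E(y_1^i-\tilde s_1)^2=m,\tag{15}$$

and it gives $\mathbf 1^\top K\mathbf 1=\Delta$. If $S$ is the conditional variance of $\tilde s_1$ given $V_1$, then $\Delta=-\mathrm{Cov}(S,2\psi'(S))$. This is positive, because $S$ is non-constant and $\psi'$ is strictly decreasing. Hence $K\ne0$, so $\Gamma>1$, and $H^i$ is invertible near $E=0$.

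**Counting passes** Up to $o(\|E\|)$, an update of subject $i$ adds $d=-\rho(K\boldsymbol\alpha)_i/(\Gamma-1)$ to $\alpha_i$. For fixed $N$, the iterates therefore stay within $o(\varepsilon)$ of this linear recursion started at $\varepsilon\mathbf 1$, uniformly in the order and the step sizes.

In the linear recursion, an update with $\rho\in(0,1]$ lowers $\boldsymbol\alpha^\top K\boldsymbol\alpha$ by $(2/\rho-1)(\Gamma-1)d^2\ge(\Gamma-1)d^2$. The initial value is $\varepsilon^2\Delta$, so the increments satisfy $\sum_td_t^2\le\varepsilon^2\Delta/(\Gamma-1)$. By the Cauchy–Schwarz inequality, $mN$ updates change $\bar\alpha$ by at most

$$\frac1m\sum_t|d_t|\ \le\ \frac\varepsilon m\sqrt{\frac{mN\Delta}{\Gamma-1}}\ =\ \varepsilon\sqrt{N/N_0}.$$

**Proof of (5)** Let $u=\lambda^2\tau^2/\sigma^2$ and $L=\sigma^2f''(0)(\mu_1+1/m)$, so that $f''(0)\,\mathbb E\tilde s_1^2=uL$. Then $\Delta\le uL$ and $m\Gamma\ge(m-1)u(1+\mu_1)$. From (15), $m\le uL+(m-1)u$. Thus

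$$N_0\ \ge\ \frac{m\Gamma-m}{uL}\ \ge\ \frac{(m-1)\mu_1-L}{L},$$

which is (5).

**Proof of (6)** Normalize the source density to $\frac12e^{-|x|}$. We have $|x|-\frac12\le x\tanh x\le|x|$, so (15) shows that $\lambda$ stays bounded as $\tau\to0$. It converges to the solution $b$ of $\mathbb E[bs_1\tanh(bs_1)]=m$, and $m\le b\le m+\frac12$.

In the limit, $\mathbb E\tilde s_1^2=2b^2$ and $\mathbb Ef''(\tilde s_1)\le\frac1{2b}\int\operatorname{sech}^2=1/b$. Hence $\Delta\le2b-m\le m+1$ and $\Gamma\ge2m(m-1)/\sigma^2$, which gives (6). ∎

### B.5 Proof of Prop. 5

**Construction** For small $\delta\ge0$, let $s_1,s_2$ be i.i.d. with law $\frac12\mathcal N(0,1-\delta)+\frac12\mathcal N(0,1+\delta)$. Set

$$\rho_{11}=\rho_{21}=\rho_{32}=\rho_{42}=1-\delta,$$

and $\rho_{ij}=\delta$ for all other pairs of a subject $i$ and a source $j$. Let $z^i_j=\sqrt{\rho_{ij}}\,s_j+\sqrt{1-\rho_{ij}}\,g^i_j$, with independent standard Gaussians $g^i_j$.

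For $\delta>0$, this is a diagonal rescaling of $\mathbf s+\mathbf n^i$ with $\tau_{ij}^2=1/\rho_{ij}-1$. Let $J_\delta$ be the cost (9) for these $\mathbf z^i$. A common row permutation does not change the cost. So we must show that, for some $\delta>0$, no minimizer of $J_\delta$ has all the $B^i$ diagonal.

At $\delta=0$, the vectors $\mathbf z^1$ and $\mathbf z^3$ are independent, and each $\mathbf z^i$ has identity covariance. The quadratic term is therefore positive definite, and uniformly so for small $\delta$. Hence the minimizers stay in a compact set, on which $J_\delta\to J_0$ uniformly. It suffices to show that $J_0$ has no diagonal minimizer.

**The limiting cost** At $\delta=0$ all variables are Gaussian, and

$$\Phi_a=\sum_i\|\mathbf b_a^i\|^2-Q(m\,\mathbb Et_a^2),\qquad Q(v)=v-2\psi(\theta v),$$

where $Q$ is strictly convex. On diagonal matrices, $J_0=\ell(\boldsymbol\beta)+\ell(\boldsymbol\beta')$. Here $\boldsymbol\beta=(B^i_{11})_i$, the vector $\boldsymbol\beta'$ is $(B^i_{22})_i$ with subjects $(1,2)$ and $(3,4)$ exchanged, and

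$$\ell(\boldsymbol\beta)=\sum_i(\beta_i^2-\log\beta_i^2)-Q(X+Y+U),$$

$$X=\frac{(\beta_1+\beta_2)^2}m,\qquad Y=\frac{\beta_3^2+\beta_4^2}m,\qquad U=\frac1m\sum_{i>4}\beta_i^2.$$

The best diagonal value is attained with $\boldsymbol\beta=\boldsymbol\beta'$ a minimizer of $\ell$. Stationarity under rescaling of each of the two pairs gives

$$\beta_1^2+\beta_2^2-2=X\,Q'(X+Y+U),\qquad\beta_3^2+\beta_4^2-2=Y\,Q'(X+Y+U).$$

If $X=Y$, then $\beta_1^2+\beta_2^2=\beta_3^2+\beta_4^2=(\beta_1+\beta_2)^2$. This gives $\beta_1\beta_2=0$, contradicting invertibility. Hence $X\ne Y$.

**Merging the sources** Exchange the two rows of $B^3$, and those of $B^4$. The absolute determinants and the total squared norm are unchanged. The two arguments of $Q$, which were both $X+Y+U$, become $2X+U$ and $2Y+U$. By strict convexity, $J_0$ strictly decreases. So no diagonal configuration minimizes $J_0$. ∎
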